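\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bc}{\mathbf{c}}

\title{\bf Optimal Community Extraction by a Degree-Weighted $L_0$-penalized Graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tightness criterion of Chen, Xi and Lin extracts a community from a network without knowing the number $K$ of communities. Their main theorem asserts a polynomial misclassification rate under the degree corrected stochastic block model, for polynomially growing degrees and $K$ at most of order $n^{1/8}$. We show that this assertion fails when degrees vary within the target community, and we repair the criterion by weighting its $L_0$ penalty with the degrees. For both the original and the weighted criterion, we prove an exponential misclassification rate on an explicit range of tuning parameters. The bound allows $K$ of order $n/\log n$ and any number of outliers.

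When communities are small relative to the network, we obtain sharp constants. With equal degree variables, the original criterion is consistent down to the information-theoretic threshold. With unequal degree variables, we find the limiting misclassification rate of the best possible estimator, which can have several phase transitions. A self-tuned form of the weighted criterion, followed by a completion step, attains this limit without knowing $K$, the community sizes or the degree variables. All results concern exact maximizers, and no polynomial running time is claimed.
\end{abstract}

\section{Introduction}

Community detection looks for groups of nodes that are more densely linked to each other than to the rest of a network. In applications the number $K$ of groups is rarely known, the groups may be much smaller than the network, and many nodes may belong to no group.

Criteria such as modularity \citep{ng} score a partition of all $n$ nodes. Extraction criteria \citep{zlz11} score one set at a time, and so need neither $K$ nor a label for each node. \citet{cxl} introduced an extraction criterion called tightness, which is a quadratic form in the graph Laplacian with an $L_0$ penalty. Such criteria are usually studied under the stochastic block model (SBM) or its degree corrected version (DCSBM) \citep{kn,zlz12}. Theorem 3.1 of \citet{cxl} states that under the DCSBM the tightness maximizer is close to a true community. The stated error is polynomial in $n$, the degrees must grow polynomially, and $K$ is at most of order $n^{1/8}$.

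More is known for other estimators. \citet{gmzz} found the minimax error exponent in the DCSBM, extending \citet{zz}. Their upper bound assumes a known $K$, nearly equal sizes, no outliers, $K=n^{o(1)}$, and an exponent of larger order than $\log K$. \citet{clx} analyzed a convex relaxation for the DCSBM, and \citet{cl} and \citet{deng} allowed outliers. For the SBM with many communities, \citet{cx} and \citet{bmnn} located recovery thresholds up to constant factors. \citet{hwx} found the sharp threshold for consistent recovery of one community of known size in a homogeneous graph. With heterogeneous degrees, \citet{bchv} found the sharp threshold for testing whether one small community is present. These results do not say how much of a small community can be recovered under the DCSBM, or whether the tightness criterion can reach the limit.

In this paper we answer both questions. We first show that the theorem of \citet{cxl} does not hold when degrees vary inside the target community. We replace it by a finite-sample theorem with an exponential rate, which covers the original criterion and a degree-weighted one. For the SBM, under the hypotheses of \citet{cxl}, it gives exact recovery. We then turn to small communities and show that the original criterion attains the threshold of \citet{hwx} in the presence of any number of communities. Finally, we determine the optimal limiting error under degree correction and attain it with the weighted criterion. To our knowledge this limit has not appeared in the literature, even for one community.

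Section \ref{sec:method} defines the criteria and the extraction procedure. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limitations. All proofs are in the Appendix.

\section{Method and Algorithm}\label{sec:method}

Let $A$ be the adjacency matrix of a simple graph on $[n]=\{1,\dots,n\}$, with degrees $d_i$. For $S\subset[n]$ put $W(S)=\sum_{i,j\in S}A_{ij}$ and $V(S)=\sum_{i\in S}d_i$. For a vector $x$ indexed by nodes, write $x(S)=\sum_{i\in S}x_i$. For a set $E$ of ordered pairs, write $A(E)=\sum_{(i,j)\in E}A_{ij}$, and similarly for other matrices. The misclassification rate of $S$ for a community $G$ is $\err(S,G)=|S\Delta G|/|S\cup G|$.

\subsection{A weighted tightness criterion}

For $\eta,\lambda\ge0$, and with the convention $0/0=0$, define
\begin{equation}\label{psi}
\psi(S)=\frac{W(S)}{V(S)}-\eta|S|-\lambda V(S).
\end{equation}
The criterion of \citet{cxl} is the case $\lambda=0$. Their Laplacian form extends to \eqref{psi}. If there is no isolated node, $D=\mathrm{diag}(d_i)$ and $v_i=\sqrt{d_i/V(S)}\,1\{i\in S\}$, then
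\[
\psi(S)=v^tD^{-1/2}AD^{-1/2}v-\sum_i(\eta+\lambda d_i)1\{v_i\neq0\}.
\]
A member of a community raises $W/V$ roughly in proportion to its degree. A constant charge $\eta$ therefore tends to expel members of low degree, while the charge $\lambda d_i$ treats all members alike.

\subsection{Choice of the tuning parameter}

Fix an interval $I=[r_-,r_+]\subset(1,\infty)$ of possible ratios between the within-community and background connection probabilities. Put
\[
\mu(S,T)=\frac{V(S)V(T)}{V([n])},\qquad
\ell_r(S)=\tfrac12\{W(S)\log r-(r-1)\mu(S,S)\}.
\]
Then $\ell_r(S)/V(S)=\frac12\psi(S)\log r$ for $\eta=0$ and $\lambda=(r-1)/\{V([n])\log r\}$. We let the data choose $r$, and charge for the number of sets of each size:
\[
F(S)=\max_{r\in I}\ell_r(S)-\pen(|S|),\qquad
\pen(j)=j\Big\{\log\frac nj+\Big(\log\frac nj\Big)^{3/4}\Big\},
\]
with $\pen(0)=0$. The \emph{self-tuned tightness} is $\tilde\psi(S)=F(S)/V(S)$. Comparing a likelihood ratio with $|S|\log(n/|S|)$ is the idea behind the scan tests of \citet{av} and \citet{bchv}.

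\subsection{Algorithm}

Call $Q$ a \emph{seed} if $F(Q)>0$ and $F(T)\le\tilde\psi(Q)V(T)$ for all $T\subset Q$. Every set with $F>0$ contains a seed, namely a subset maximizing $\tilde\psi$. A seed may contain only the high-degree part of a community, so we complete it within its neighborhood
\[
N(Q)=\{i:\ A(\{i\}\times Q)\ge\bar r\,\mu(\{i\},Q)\},\qquad \bar r=(1+r_-)/2 .
\]

\medskip\noindent\textbf{Algorithm 1.} The input is $A$ and $I$. Visit the seeds $Q$ in decreasing order of $\tilde\psi$.
\begin{enumerate}
\item Skip $Q$ if $|Q\cap N(Q')|>|Q|/2$ for some previously accepted seed $Q'$.
\item Otherwise accept $Q$, maximize $F$ over the subsets of $N(Q)$, and report the maximizer if it is nonempty.
\end{enumerate}
Ties are broken arbitrarily. Degrees are always computed in the full network.

\section{Theoretical Properties}\label{sec:theory}

We treat labels and degree variables as fixed. Results for random ones follow by conditioning.

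\begin{definition}\label{def:model}
In a DCSBM with outliers, node $i$ has a label $c_i\in\{0,1,\dots,K\}$ and a degree variable $\theta_i>0$. The sets $G_k=\{i:c_i=k\}$, $k\ge1$, are the communities. The set $G_0$ of outliers may be empty. We assume the following.
\begin{enumerate}
\item[(A1)] The $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=\theta_i\theta_jp_{c_ic_j}$. The matrix $(p_{kl})$ is symmetric, and $P_{ij}\le1$ for all $i,j$, including $i=j$.
\item[(A2)] For $k,l\ge1$, $p_{kk}>0$ and $p_{kl}\le\sqrt{p_{kk}p_{ll}}$.
\end{enumerate}
\end{definition}

We first recall Theorem 3.1 of \citet{cxl}. There are no outliers, and the pairs $(c_i,\theta_i)$ are i.i.d., with $\theta_i$ in a fixed finite set and $\EE\theta_i=1$. Put $\pi_k=\PP(c_i=k)$, $p^-=\min_kp_{kk}$ and $q^+=\max_{k\ne l}p_{kl}$. For constants $0\le2\delta<\alpha<1/2$ and $0<\tau<\gamma<\alpha-2\delta$, it is assumed that
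\begin{equation}\label{old1}
p^->q^+,\qquad p^-\gtrsim n^{2\alpha-1}\log n,\qquad \min_k\pi_k\gtrsim n^{-\delta/2}.
\end{equation}
Let $\bar\theta_k=\EE(\theta_i\mid c_i=k)$, $\rho_k=p_{kk}/\sum_l\pi_l\bar\theta_lp_{kl}$ and $y_k=\sum_l|G_l|\bar\theta_lp_{kl}/n$. On the probability simplex let $f(t)=\sum_{k,l}t_kt_lp_{kl}/\sum_kt_ky_k$. The remaining hypotheses are
\begin{gather}
\rho_1-\max_{k\ge2}\rho_k\gtrsim n^{-\tau},\qquad\bar\theta_1=\max_k\bar\theta_k,\label{old2}\\
\bar\theta_1\max_{t_1\le1-n^{\tau-\gamma}}f(t)+Cn^{-\gamma}<n\eta<\bar\theta_1f(1,0,\dots,0)-Cn^{-\gamma},\label{old3}
\end{gather}
for a constant $C>0$. The conclusion is that, for $\lambda=0$, the maximizer $\hat S$ of $\psi$ over $\Gamma_\delta=\{S:|S|^2\gtrsim Kn^{2-2\delta}\}$ satisfies $\err(\hat S,G_1)=O(n^{\tau-\gamma}+n^{\gamma+2\delta-\alpha}\log n)$ with high probability. This statement needs a correction.

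\begin{proposition}\label{prop:fail}
Let $\lambda=0$ and $\delta>0$. Let $K\ge2$, $(p_{kl})$ and the law of $(c_i,\theta_i)$ be independent of $n$ and satisfy \eqref{old1} and \eqref{old2}. Let $\hat S$ maximize $\psi$ over $\Gamma_\delta$.
\begin{enumerate}
\item[(i)] If $\theta_i$ is not constant given $c_i=1$, and $\eta$ satisfies \eqref{old3}, then $\PP\{\err(\hat S,G_1)>\kappa\}\to1$ for some $\kappa>0$.
\item[(ii)] There are such a model and a $\kappa>0$ for which, with probability tending to one, $\min_k\err(\hat S,G_k)>\kappa$ for all $\eta\ge0$.
\end{enumerate}
\end{proposition}

The gap is in Lemma 7.4 of \citet{cxl}, which applies Chernoff's inequality given the labels alone. The edges are independent only when the degree variables are also given.

To state the replacement, put $x_k=p_{kk}$ for $k\ge1$ and $x_0=\max\{p_{00},\max_{k\ge1}p_{0k}^2/p_{kk}\}$. Then $p_{kl}\le\sqrt{x_kx_l}$ for all $k,l\ge0$. The index $0$ is ignored if there are no outliers. Define
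\[
D_k=\sum_{j=1}^n\theta_jp_{kc_j},\qquad \bar d_i=\theta_iD_{c_i},\qquad
a_i=\frac{\theta_ix_{c_i}}{D_{c_i}},\qquad b_i=\eta+\lambda\bar d_i .
\]
Here $a_i$ measures the contribution of node $i$ to $W/V$, and $b_i$ is its charge. For $k\ge1$, $w_k=a(G_k)\le1$ is the share of the volume $\bar d(G_k)$ that stays inside $G_k$. We require a nonempty set $\cK\subset\{1,\dots,K\}$ of target communities and an $\epsilon\in(0,1)$ such that:
\begin{enumerate}
\item[(B1)] $b_i\le(1-\epsilon)a_i$ if $c_i\in\cK$, and $a_i\le(1-\epsilon)b_i$ if $c_i\notin\cK$.
\item[(B2)] If $|\cK|\ge2$, there is a $\beta\in[0,1]$ such that $p_{kl}\le\beta\sqrt{x_kx_l}$ for all $k\in\cK$ and $l\ne k$, and $(\beta+\epsilon)a_i\le b_i$ whenever $c_i\in\cK$.
\end{enumerate}
The signal strength is $\Lambda=\min_{k\in\cK}w_k\cdot\min_i\bar d_i$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), (B1) and (B2). Let $1\le m_0\le\min_{k\in\cK}|G_k|$, and suppose that
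\[
J:=10^{-8}\epsilon^2\Lambda\ \ge\ \log(en/m_0).
\]
With probability at least $1-24e^{-J}$, every maximizer $\hat S$ of \eqref{psi} over $\{S:|S|\ge m_0\}$ satisfies
\[
|\hat S\Delta G_k|<m_0e^{-J}\quad\text{for some }k\in\cK .
\]
In particular $\err(\hat S,G_k)<e^{-J}$, and $\hat S=G_k$ if $J\ge\log m_0$.
\end{theorem}

For the original criterion and $\cK=\{1\}$, condition (B1) places $\eta$ between $\max_{i\notin G_1}a_i$ and $\min_{i\in G_1}a_i$. Degree variation can make this range empty. For $\eta=0$, it compares $\lambda$ with the numbers $R_k=x_k/D_k^2$, because $a_i=R_{c_i}\bar d_i$. Degree variation within communities then plays no role. Condition (B2) allows ties between communities, which \eqref{old2} excludes.

\begin{corollary}\label{cor}
Consider the random design of \citet{cxl} under \eqref{old1}, and maximize $\psi$ over all nonempty sets. Each of the following holds with probability tending to one.
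\begin{enumerate}
\item[(i)] If $\theta_i\equiv1$, $\lambda=0$ and $\eta$ satisfies \eqref{old3}, then $\hat S=G_1$.
\item[(ii)] If $1-q^+/p^-\gtrsim n^{-\gamma}$ and $\eta=0$, then for a suitable $\lambda$, depending on the parameters and latent variables, $\hat S$ is exactly one of the communities. Condition \eqref{old2} is not needed.
\end{enumerate}
\end{corollary}

For another example, take $K$ communities with $|G_k|=\theta(G_k)=m$ and no outliers. Let $p_{kk}=p$ and let all other probabilities be $q<p$. Choose all communities as targets, with $\beta=q/p$, $\epsilon=(1-\beta)/2$, $\eta=0$, $\lambda=(1-\epsilon)R_1$ and $m_0=m$. Then $\Lambda=\theta_{\min}mp$. For absolute constants $\kappa,C>0$, the error is therefore at most
\begin{equation}\label{example}
\exp\{-\kappa\theta_{\min}m(p-q)^2/p\}\qquad\text{once}\qquad\theta_{\min}m(p-q)^2/p\ge C\log(eK).
\end{equation}
This allows $K$ of order $n/\log n$. For fixed $K$ and $p/q$, it gives consistency however slowly the smallest expected degree diverges. If $p/q$ is bounded and $m=o(\theta([n]))$, any number of outliers may be added. Indeed $R_0\le\sqrt{q/p}\,R_1$ eventually, so the same choices work with $\beta=\sqrt{q/p}$. For degree variables of constant order, the exponent in \eqref{example} has the minimax order of \citet{gmzz}, without their restrictions on $K$. We do not obtain their sharp constant in the exponent.

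We next determine exactly what happens when the two sides of the condition in \eqref{example} have the same order.

\begin{definition}\label{def:crit}
Put $m=\max_{k\ge1}|G_k|$ and $L=\log(n/m)$. A sequence of DCSBMs with outliers is \emph{critical} if the following hold.
\begin{enumerate}
\item[(C1)] For $k\ge1$, $p_{kk}=r_kq$ with $r_k\in I$. All other $p_{kl}$ equal $q$. The $\theta_i$ lie in a fixed compact subset of $(0,\infty)$.
\item[(C2)] $L\to\infty$, $q\to0$ and $mq\asymp L$.
\end{enumerate}
\end{definition}

Every scale $\log n\ll m\ll n$ is allowed, with any $K\ge1$ and any number of outliers. Write $H(r)=r\log r-r+1$. The next theorem concerns the unmodified criterion of \citet{cxl}.

\begin{theorem}\label{thm:sbm}
In a critical model with $\theta_i\equiv1$ and $r_k\equiv r$, suppose that
\[
mqH(r)\ge2(1+\epsilon)\log(n/m)
\]
for a fixed $\epsilon>0$. Take $\lambda=0$, $n\eta=(r-1)/\log r$, and any $1\le m_0\le m$ with $\log(en/m_0)=o(nq)$. Then a maximizer $\hat S$ of $\psi$ over $\{S:|S|\ge m_0\}$ satisfies $\min_{k\ge1}\err(\hat S,G_k)\to0$ in probability.
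\end{theorem}

Any $m_0\le m$ of order $m$ is admissible, and so is $m_0=1$ when $nq\gg\log n$. No estimator can lower the constant $2$, already for $K=1$; see \citet{hwx} or Theorem \ref{thm:lower} below.

With unequal degrees, part of a community may be recoverable while the rest is not. For $T\subset G_k$ put
\[
g_k(T)=\tfrac12qH(r_k)\theta(T)^2 .
\]
By convexity, $g_k(T\cup T')+g_k(T\cap T')\ge g_k(T)+g_k(T')$. Hence for $t>0$ the maximizers of $g_k(T)-tL|T|$ over $T\subset G_k$ are closed under unions. Let $G_k(t)$ be the largest one. By symmetry, it contains all or none of the members of $G_k$ that share a value of $\theta$. These sets are analogous to the onion decomposition of \citet{lprz} for a fixed subgraph planted in an Erd\H{o}s--R\'enyi graph.

\begin{theorem}\label{thm:upper}
Consider a critical model and fix $\epsilon>0$. With probability tending to one, the sets reported by Algorithm 1 can be given distinct indices in $\{1,\dots,K\}$ so that, with $\hat S_k=\emptyset$ for unused indices,
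\[
\max_{1\le k\le K}\big\{|\hat S_k\setminus G_k|+|G_k(1+\epsilon)\setminus\hat S_k|\big\}=o(m).
\]
\end{theorem}

For the converse we add a regularity condition.
\begin{enumerate}
\item[(C3)] $\min_{k\ge1}|G_k|\gtrsim m$. The $\theta_i$ take a bounded number of values, each on $\gtrsim n$ nodes.
\end{enumerate}
For a list $\mathcal S$ of node sets and $t>0$, define
\[
\mathcal L(\mathcal S)=\frac1K\sum_{k=1}^K\min_{S\in\mathcal S\cup\{\emptyset\}}\err(S,G_k),\qquad
\mathcal R(t)=\frac1K\sum_{k=1}^K\Big(1-\frac{|G_k(t)|}{|G_k|}\Big).
\]

\begin{theorem}\label{thm:lower}
Consider a critical model satisfying (C3), and fix $\epsilon\in(0,1)$. Before generating the edges, permute the labels uniformly at random among nodes with equal degree variables. Let $\mathcal S$ be any list of at most $n$ sets computed from $A$ and from all parameters other than the permutation. Then
\[
\PP\{\mathcal L(\mathcal S)\ge\mathcal R(1-\epsilon)-\epsilon\}\to1 .
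\]
The list $\hat{\mathcal S}$ of Algorithm 1 satisfies $\PP\{\mathcal L(\hat{\mathcal S})\le\mathcal R(1+\epsilon)+\epsilon\}\to1$.
\end{theorem}

Thus, if $\mathcal R$ converges to a function that is continuous at $1$, its value there is the optimal limiting error, and Algorithm 1 attains it. By definition, $G_k(t)=G_k$ exactly when
\[
t\le t_k^*:=\frac{qH(r_k)}{2\log(n/m)}\ \min_{T\subsetneq G_k}\frac{\theta(G_k)^2-\theta(T)^2}{|G_k\setminus T|}.
\]
Under (C3), if $\liminf\min_kt_k^*>1$, then with probability tending to one Algorithm 1 reports exactly $K$ sets, and all $K$ error rates vanish. Conversely, suppose that $\limsup\max_kt_k^*<1$ and that each value of $\theta$ occupies a share of each community bounded away from zero. Then no estimator is consistent.

For instance, let all communities have size $m$ and ratio $r$, with $\theta_i=1/2$ on one half of each and $\theta_i=3/2$ on the other. Put $\sigma=mqH(r)/(2L)$. On the empty set, the high-degree half and the whole community, $\{g_k(T)-L|T|\}/(mL)$ equals $0$, $9\sigma/16-1/2$ and $\sigma-1$. The optimal limiting error is therefore
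\[
1\ \text{ if }\sigma<8/9,\qquad 1/2\ \text{ if }8/9<\sigma<8/7,\qquad 0\ \text{ if }\sigma>8/7 .
\]
The first transition agrees with the testing boundary of \citet{bchv} for one community. Consistent recovery needs a strictly stronger signal.

\section{Conclusion and Discussion}\label{sec:disc}

The tightness criterion reaches the information limit for small communities with equal degrees. With unequal degrees its penalty should be weighted, and a self-tuned version with a completion step then recovers as much as any method can.

Several limitations remain. As in \citet{cxl}, the theory concerns exact maximizers and does not cover their iterative algorithm. The tuning parameters in Theorems \ref{thm:main} and \ref{thm:sbm} depend on the model, and the constant in Theorem \ref{thm:main} is not optimized. The sharp results assume the critical scaling, a common background probability and bounded degree variables. They do not describe the behavior exactly at a transition.

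\section{Appendix}

We begin with four lemmas. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:conc}
(1) Let $E\subset[n]^2$, $0<\xi\le1$ and $M\ge P(E)$. If $E$ has at most $\xi M$ diagonal pairs, then
\[
\PP\{|A(E)-P(E)|>2\xi M\}\le2e^{-\xi^2M/6}.
\]
(2) If $X$ is a sum of independent Bernoulli variables and $t,y>0$, then $\PP\{tX>(e^t-1)\EE X+y\}\le e^{-y}$.
\end{lemma}

\begin{proof}
The variable $A(E)$ is a sum of independent variables in $[0,2]$. Its variance is at most $2M$, and its mean is within $\xi M$ of $P(E)$. By Bernstein's inequality, it deviates from its mean by more than $\xi M$ with probability at most $2\exp\{-\xi^2M/(4+4\xi/3)\}$. This gives (1). Part (2) is Markov's inequality together with $\EE e^{tX}\le\exp\{(e^t-1)\EE X\}$.
\end{proof}

Put $\bar W(S)=P(S\times S)$, $\bar V(S)=\bar d(S)=P(S\times[n])$ and $\bar\psi(S)=\bar W(S)/\bar V(S)-b(S)$. Let $u_i=\theta_i\sqrt{x_{c_i}}$ and $s_i=\max(a_i,b_i)$. Since $P_{ij}\le u_iu_j$ and $u_i^2=a_i\bar d_i$, the Cauchy--Schwarz inequality gives
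\begin{equation}\label{cs}
\bar W(S)\le u(S)^2\le a(S)\bar V(S).
\end{equation}
Within a community, $a_i$, $u_i$ and $\bar d_i$ are proportional, and both inequalities are equalities.

\begin{lemma}\label{lem:margin}
Under the assumptions of Theorem \ref{thm:main}, every nonempty $S$ has an index $k=k(S)\in\cK$ with $\bar\psi(G_k)-\bar\psi(S)\ge\epsilon\,s(S\Delta G_k)$.
\end{lemma}

\begin{proof}
For $k\in\cK$ we have $\bar\psi(G_k)=\sum_{j\in G_k}(a_j-b_j)$, and each term is at least $\epsilon s_j$. So it suffices to find $k\in\cK$ with
\begin{equation}\label{lin}
\bar\psi(S)\le\sum_{j\in S\cap G_k}(a_j-b_j)-\epsilon\,s(S\setminus G_k).
\end{equation}
If $|\cK|=1$, this follows from \eqref{cs} and (B1).

Otherwise let $\beta_{ij}=\beta$ if $c_i\ne c_j$ and at least one of the two labels is in $\cK$. Let $\beta_{ij}=1$ for the other pairs. Then $P_{ij}\le\beta_{ij}u_iu_j\le\beta_{ij}(\bar d_ia_j+\bar d_ja_i)/2$, so
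\[
\bar W(S)\le\sum_{i\in S}\bar d_i\sum_{j\in S}\beta_{ij}a_j .
\]
Hence $\bar\psi(S)\le\sum_{j\in S}(\beta_{ij}a_j-b_j)$ for some $i\in S$. Every term is at most $a_j-b_j$. By (B1) and (B2) it is also at most $-\epsilon s_j$, unless $c_j=c_i\in\cK$. Thus \eqref{lin} holds with $k=c_i$ if $c_i\in\cK$, and with any $k\in\cK$ if not.
\end{proof}

The next two lemmas concern critical models. All $O(\cdot)$ and $o(\cdot)$ terms are deterministic and uniform over the sets, the indices and $r\in I$. Condition (C2) gives $L=o(m)$, so $\log n=L+\log m=o(m)$. It also gives $nq\asymp Le^L$. Union bounds will use
\begin{equation}\label{count}
\binom nj\le e^{jL}(em/j)^j\le e^{jL+m}.
\end{equation}
Define $\kappa_0>0$ by $1+2\kappa_0=(r_--1)/\log r_-$. Then $(r-1)/\log r\ge1+2\kappa_0$ on $I$.

\begin{lemma}\label{lem:event}
In a critical model there are constants $0<\kappa_1<1<C_1$ for which the following hold with probability tending to one. Here $\cB$ is the family of sets of at most $C_1m$ nodes that lie in a union of at most $C_1L^{1/3}$ communities.
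\begin{enumerate}
\item[(a)] $V(S)=q\theta([n])\{\theta(S)+O((|S|+m)/L)\}$ for all $S$.
\item[(b)] $W(S)\log r_+\le|S|L$ whenever $|S|\le\kappa_1m$.
\item[(c)] $W(S)\le(1+\kappa_0)q\theta(S)^2$ whenever $|S|\ge C_1m$.
\item[(d)] $A(E)=P(E)+O(mL^{2/3})$ for $E=B\times B'$ and for $E=\{(i,j)\in B^2:c_i\ne c_j\}$, for all $B,B'\in\cB$.
\item[(e)] $A(B\times U)=O(|U|L+mL^{1/3})$ for all $B\in\cB$ and all $U$.
\item[(f)] For all $B\in\cB$, all $U$ and all $r\in I$, the set $E=(B\cup U)^2\setminus B^2$ satisfies
\[
A(E)\log r\le(r-1)P(E)+2|U|L+O(mL^{1/3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\bar d_i=q\theta_i\{\theta([n])+O(m)\}$ and $m/n\le1/L$. Apply Lemma \ref{lem:conc}(1) with $\xi=1/L$ and $M=Cnq(|S|+m)$. The failure probability is at most $2\exp\{-\kappa(|S|+m)e^L/L\}$. Its sum over $S$ tends to zero by \eqref{count}.

(b) Let $|S|=j\ge1$. Apply Lemma \ref{lem:conc}(2) to $X=W(S)/2$, with $t=\log(m/j)$ and $y=2j\log(en/j)=2j(1+L+t)$. Since $e^t\EE X\le CjL$, we obtain $W(S)\le j(CL/t+4)$. As $t\ge\log(1/\kappa_1)$, this gives (b) for small $\kappa_1$. The total failure probability is at most $\sum_{j\ge1}e^{-jL}\to0$.

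(c) For large $C_1$,
\[
\bar W(S)\le q\theta(S)^2+Cqm|S|\le(1+\kappa_0/2)q\theta(S)^2=:M.
\]
Apply Lemma \ref{lem:conc}(1) with a small constant $\xi$ depending on $\kappa_0$. The failure probability is at most $2e^{-\kappa q|S|^2}$, which is at most $2e^{-2|S|L}$ for large $C_1$. Now use \eqref{count}.

For the remaining parts, note that $\log|\cB|\le C_1L^{1/3}\log(K2^m)=O(mL^{1/3})$. Let $C'$ be a large constant. Part (d) follows from Lemma \ref{lem:conc}(1) with $M=C'mL$ and $\xi=L^{-1/3}$. Part (e) follows with $M=C'(|U|L+mL^{1/3})$ and $\xi=1$, using \eqref{count}.

(f) Put $y=|U|L+C'mL^{1/3}$. Apply Lemma \ref{lem:conc}(2) to $X=A(E)/2$ with $t=\log r$, where $r$ minimizes $\{(r-1)P(E)/2+y\}/\log r$ over $I$. This value of $r$ is deterministic, and the inequality for it implies the inequality for all $r\in I$. By \eqref{count}, the total failure probability is at most $|\cB|(n+1)\exp(m-C'mL^{1/3})\to0$.
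\end{proof}

On this event, (a) gives
\begin{equation}\label{mu}
\mu(S,T)=q\theta(S)\theta(T)+O\{q(|S|+m)(|T|+m)/L\}.
\end{equation}
The error is $O(m)$ when $|S|,|T|\le C_1m$. From (b), (c) and \eqref{mu},
\begin{equation}\label{sizes}
F(S)\le-|S|L/2\ \text{ if }|S|\le\kappa_1m,\qquad F(S)<0\ \text{ if }|S|\ge C_1m .
\end{equation}
We split a set with $|S|\le C_1m$ into large pieces and a remainder:
\begin{gather*}
S^k=S\cap G_k,\qquad\cJ=\{k\ge1:|S^k|\ge mL^{-1/3}\},\qquad B=\bigcup_{k\in\cJ}S^k,\\
U=S\setminus B,\qquad\chi=\sum_{k,l\in\cJ,\ k\ne l}\theta(S^k)\theta(S^l).
\end{gather*}
Then $B\in\cB$. Since $\chi\ge\theta(B)\{\theta(B)-\max_{k\in\cJ}\theta(S^k)\}$,
\begin{equation}\label{pure}
|S|\ge\kappa_1m,\ \ |U|=o(m),\ \ \chi=o(m^2)\quad\Longrightarrow\quad|S\setminus G_k|=o(m)\text{ for some }k\in\cJ.
\end{equation}

\begin{lemma}\label{lem:dec}
Let $\kappa_2=(r_--1-\log r_-)/2>0$. On the event of Lemma \ref{lem:event}, for $|S|\le C_1m$ and $r\in I$,
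\begin{align}
\ell_r(S)&\le\sum_{k\in\cJ}g_k(S^k)-\kappa_2q\chi+|U|L+O(mL^{2/3}),\label{dec1}\\
F(S)&\le\sum_{k\in\cJ}F(S^k)-\kappa_2q\chi-|U|L^{3/4}+O(mL^{2/3}).\label{dec2}
\end{align}
Moreover, with $f_k(T)=g_k(T)-|T|L$,
\begin{equation}\label{inside}
F(T)=f_k(T)+o(mL)\qquad\text{for all }k\ge1\text{ and }T\subset G_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $E=S^2\setminus B^2$. The pieces with $k\notin\cJ$ have fewer than $mL^{-1/3}$ nodes each, so $P(E)=q\{\theta(S)^2-\theta(B)^2\}+O(mL^{2/3})$. By (f) and \eqref{mu},
\[
2\ell_r(S)\le W(B)\log r-(r-1)q\theta(B)^2+2|U|L+O(mL^{2/3}).
\]
We have $\theta(B)^2=\sum_{\cJ}\theta(S^k)^2+\chi$. Part (d) gives two expansions:
\[
W(B)=\sum_{\cJ}r_kq\theta(S^k)^2+q\chi+O(mL^{2/3})=\sum_{\cJ}W(S^k)+q\chi+O(mL^{2/3}).
\]
The first yields \eqref{dec1}, because $r-1-\log r\ge2\kappa_2$ and
\begin{equation}\label{H}
\max_{r\in I}(r_k\log r-r+1)=H(r_k).
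\end{equation}
The second, with \eqref{mu} applied to each of the $O(L^{1/3})$ pieces, yields
\[
\ell_r(S)\le\sum_{\cJ}\ell_r(S^k)-\kappa_2q\chi+|U|L+O(mL^{2/3}).
\]
For $j\le C_1m$ we have $j|\log(m/j)|=O(m)$, so $\pen(j)=j(L+L^{3/4})+O(m)$. Maximizing over $r$ and subtracting the penalties proves \eqref{dec2}. Finally, \eqref{inside} follows from (d) with $E=T^2$, from \eqref{mu} and \eqref{H}, and from the same expansion of $\pen$.
\end{proof}

We now prove the results of Section \ref{sec:theory} in the order stated.

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $G_k^+=\{i\in G_k:\theta_i>\bar\theta_k\}$. Sets of linear size belong to $\Gamma_\delta$ for large $n$. When $S$ is $G_k$, or is $G_k^+$ and has linear size, the law of large numbers gives
\begin{equation}\label{lln}
W(S)/V(S)=\rho_k\theta(S)/n+o_P(1).
\end{equation}
If $\err(S,G_k)\le\kappa$, then $W(S)$ and $V(S)$ differ from their values at $G_k$ by at most $2\kappa n^2$. Also $V(G_k)\asymp n^2$ with probability tending to one. For bounded $n\eta$ and small $\kappa$, all such $S$ therefore satisfy $\psi(S)\le\psi(G_k)+C\kappa$, with $C$ independent of $\kappa$. In that case it is enough to find a set of linear size that beats $G_k$ by a fixed amount.

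(i) By \eqref{old3} and the continuity of $f$, $n\eta\to\rho_1\bar\theta_1$ in probability. By \eqref{lln}, $\psi(G_1)\to0$, whereas
\[
\psi(G_1^+)\to\rho_1\pi_1\EE\{(\theta_i-\bar\theta_1)_+\mid c_i=1\}>0 .
\]

(ii) Let $K=2$ and $\pi_1=\pi_2=1/2$. Let $\theta_i$ be uniform on $\{1/2,3/2\}$ and independent of $c_i$. Take $p_{11}=0.4$, $p_{22}=0.3$ and $p_{12}=0.25$. Then $\rho_1=16/13>\rho_2=12/11$, and \eqref{old1} and \eqref{old2} hold. Uniformly in $n\eta\le5$, and up to $o_P(1)$,
\[
\psi(G_k)=\frac{\rho_k-n\eta}2,\qquad\psi(G_k^+)=\frac{3\rho_k/2-n\eta}4,\qquad\psi([n])=1-n\eta .
\]
Hence $\frac13\psi([n])+\frac23\psi(G_k^+)-\psi(G_k)\to\frac13-\frac{\rho_k}4\ge\frac1{39}$, which settles $n\eta\le5$. If $n\eta>5$ and $\err(S,G_k)\le\kappa<1/20$, then $\psi(G_k^+)-\psi(S)\ge-1+5(1/4-\kappa-o_P(1))$. This is positive with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
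We first localize the maximizer. We then sum over the sets at each distance from a community, as \citet{zz} do for the likelihood. Put $\xi=\epsilon/2000$ and $w_*=\min_{k\in\cK}w_k$. Then $\xi^2\Lambda/6\ge4J$ and $\xi\Lambda\ge1$. The latter verifies the condition on diagonal pairs in each use of Lemma \ref{lem:conc}(1) below.

\emph{Step 1: localization.} Let $\mathcal E$ be the event that, for all $|S|\ge m_0$,
\[
|V(S)-\bar V(S)|\le2\xi\bar V(S),\qquad|W(S)-\bar W(S)|\le2\xi\bar V(S)\{a(S)+w_*\}.
\]
Apply Lemma \ref{lem:conc}(1) with $M=\bar V(S)$ and, using \eqref{cs}, with $M=\bar V(S)\{a(S)+w_*\}$. Both values are at least $\Lambda|S|$. Since $\binom nj\le e^{Jj}$ for $j\ge m_0$, and $J\ge1$,
\[
\PP(\mathcal E^c)\le4\sum_{j\ge1}e^{-3Jj}\le8e^{-J}.
\]
On $\mathcal E$, \eqref{cs} gives
\begin{equation}\label{unif}
\Big|\frac{W(S)}{V(S)}-\frac{\bar W(S)}{\bar V(S)}\Big|\le8\xi a(S)+4\xi w_*,\qquad|\psi(S)-\bar\psi(S)|\le10\xi s(S)+4\xi w_* .
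\end{equation}
Let $S$ be a maximizer and $k=k(S)$. As $s(G_k)=w_k$, Lemma \ref{lem:margin} and \eqref{unif} imply $\epsilon s(S\Delta G_k)\le10\xi s(S\Delta G_k)+28\xi w_k$. Therefore
\begin{equation}\label{near}
s(S\Delta G_k)\le w_k/36 .
\end{equation}

\emph{Step 2: the deficit of a nearby set.} Fix a deterministic $S$ with $|S|\ge m_0$ that satisfies \eqref{near} for $k=k(S)$ and differs from $G=G_k$. Write $w=w_k$, $U=S\setminus G$, $T=G\setminus S$, and
\[
y=\bar V(U)/\bar V(G),\qquad z=s(S\Delta G)/w\le1/36,\qquad M=(y+z)\bar W(G).
\]
By \eqref{cs} and proportionality within $G$,
\[
\bar W(G)=w\bar V(G)=u(G)^2,\qquad\frac{\bar V(T)}{\bar V(G)}=\frac{u(T)}{u(G)}\le z,\qquad\frac{u(U)}{u(G)}\le\sqrt{yz}.
\]
In particular $M\ge w\bar V(S\Delta G)\ge\Lambda|S\Delta G|$. The sets $E_1=S^2\setminus G^2$ and $E_2=G^2\setminus S^2$ satisfy
\[
P(E_1)\le(2\sqrt{yz}+yz)\bar W(G)\le2M,\qquad P(E_2)\le2z\bar W(G)\le2M .
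\]
Put $\hat w=W(G)/V(G)$ and $\hat b_i=\eta+\lambda d_i$. Then $\Phi=V(S)\{\psi(S)-\psi(G)\}$ equals
\begin{equation}\label{Phi}
\{A(E_1)-A(E_2)\}-\hat w\{V(U)-V(T)\}-V(S)\{\hat b(U)-\hat b(T)\}.
\end{equation}
The quantity $\bar\Phi=\bar V(S)\{\bar\psi(S)-\bar\psi(G)\}$ has the same form, with $P,w,\bar V,b$ in place of $A,\hat w,V,\hat b$. We claim that
\begin{equation}\label{drift}
\bar\Phi\le-\epsilon M/40 .
\end{equation}
If $y\le36z$, Lemma \ref{lem:margin} gives $\bar\Phi\le-\epsilon z(1-z)\bar W(G)\le-\frac{35}{36\cdot37}\epsilon M$. If $y>36z$, bounding the three terms separately gives
\[
\bar\Phi/\bar W(G)\le(2\sqrt{yz}+yz)-(y-z)+(1+y)z\le-5y/9\le-(y+z)/2 .
\]
Both bounds imply \eqref{drift}.

\emph{Step 3: fluctuations.} By Lemma \ref{lem:conc}(1), except with probability $8e^{-4J|S\Delta G|}$,
\[
|A(E_i)-P(E_i)|\le4\xi M\ \ (i=1,2),\qquad|V(U)-\bar V(U)|,\ |V(T)-\bar V(T)|\le2\xi M/w .
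\]
Suppose that these bounds and $\mathcal E$ hold. Then $|\hat w-w|\le12\xi w$ by \eqref{unif}, and $\lambda V(S)\le2s(S)\le4w$. Also $|\bar V(U)-\bar V(T)|\le M/w$ and $|b(U)-b(T)|\le zw$. So the three terms of \eqref{Phi} differ from those of $\bar\Phi$ by at most
\[
8\xi M,\qquad 2w\cdot\frac{4\xi M}{w}+12\xi M,\qquad 4w\cdot\frac{4\xi M}{w}+2\xi(1+y)z\bar W(G).
\]
Their sum is at most $46\xi M<\epsilon M/40$. By \eqref{drift}, $\Phi<0$, so $S$ is not a maximizer.

\emph{Step 4: summation.} We have $|\cK|\le n/m_0\le e^J$. For integers $j\ge m_0e^{-J}$, we have $\binom nj\le(en/j)^j\le e^{2Jj}$. The probability that $\mathcal E$ holds and some maximizer has $|S\Delta G_{k(S)}|\ge m_0e^{-J}$ is thus at most $8e^J\sum_{j\ge1}e^{-2Jj}\le16e^{-J}$. Adding $\PP(\mathcal E^c)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $K\lesssim n^{\delta/2}$, and $\min_k|G_k|\gtrsim n^{1-\delta/2}$ with probability tending to one. Condition on such labels and on the degree variables.

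(i) For $i\in G_k$ we have $\bar d_i=ny_k$, and $na_i=p_{kk}/y_k$ is the value of $f$ at the $k$th vertex of the simplex. Since $p_{11}/y_1\le n/|G_1|$, condition \eqref{old3} gives (B1) with $\cK=\{1\}$ and $\epsilon=Cn^{-\gamma}|G_1|/n$. It also gives $p_{11}/y_1\ge p_{kk}/y_k$, so $\Lambda=|G_1|(p_{11}/y_1)\min_ky_k\ge|G_1|p^-$.

(ii) Put $\beta=q^+/p^-$ and $R=\max_kR_k$. Divide $((1+\beta)R/2,R)$ into $K$ open intervals of equal length. One of them contains no $R_k$, and we let $\lambda$ be its midpoint. Then (B1) and (B2) hold with $\cK=\{k:R_k>\lambda\}$ and $\epsilon=(1-\beta)/(4K)$. For $k\in\cK$ and $i\in G_l$,
\[
w_k\bar d_i=\theta_i\theta(G_k)\sqrt{p_{kk}p_{ll}R_k/R_l}\gtrsim|G_k|p^- .
\]

In both cases $\epsilon^2\Lambda\gtrsim n^{2\alpha-2\gamma-3\delta/2}\log n$, and the power of $n$ is positive. Apply Theorem \ref{thm:main} with $m_0=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sbm}]
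Apply Lemma \ref{lem:conc}(1) with $M=\bar V(S)$ and with $\xi\to0$ so slowly that $\log(en/m_0)=o(\xi^2nq)$. With probability tending to one, $V(S)=(1+o(1))nq|S|$ for all $|S|\ge m_0$. We work on this event and that of Lemma \ref{lem:event}. Then
\[
\psi^\circ(S):=\tfrac12nq\,\psi(S)\log r=(1+o(1))\frac{W(S)\log r}{2|S|}-\frac{r-1}2q|S| .
\]
Let $\sigma=mqH(r)/(2L)\ge1+\epsilon$. By (d), a largest community has $\psi^\circ=\sigma L+o(L)$. By (b), $\psi^\circ(S)\le(1/2+o(1))L$ if $|S|\le\kappa_1m$. By (c), $\psi^\circ(S)<0$ if $|S|\ge C_1m$.

A maximizer $S$ therefore has $\kappa_1m<|S|<C_1m$. Part (c), applied to a superset, gives $W(S)=O(mL)$. So $\psi^\circ(S)=\ell_r(S)/|S|+o(L)$ by \eqref{mu}, and hence $\ell_r(S)\ge\sigma L|S|-o(mL)$. Since $g_k(S^k)=\sigma L|S^k|^2/m$, inequality \eqref{dec1} gives
\[
\sigma L\sum_{k\in\cJ}|S^k|\Big(1-\frac{|S^k|}m\Big)+\kappa_2q\chi+(\sigma-1)L|U|\le o(mL).
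\]
All terms on the left are nonnegative. The last two and \eqref{pure} give a $k\in\cJ$ with $|S\setminus G_k|=o(m)$. As $|S^k|\gtrsim m$, the first term then gives $|S^k|=m-o(m)$. Since $|G_k|\le m$, we conclude that $\err(S,G_k)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on the event of Lemma \ref{lem:event}.

\emph{Step 1: seeds.} Let $Q$ be a seed. By \eqref{sizes}, $\kappa_1m<|Q|<C_1m$. Its pieces satisfy $\sum_{\cJ}F(Q^k)\le\tilde\psi(Q)\sum_{\cJ}V(Q^k)\le F(Q)$. So \eqref{dec2} gives $\kappa_2q\chi+|U|L^{3/4}=O(mL^{2/3})$. By \eqref{pure}, there is a unique $k\ge1$ with $|Q\setminus G_k|=o(m)$. We say that $Q$ belongs to $k$.

\emph{Step 2: neighborhoods.} Let $Q$ belong to $k$, and let $T\subset G_l$ with $l\ge1$. Apply (d) to $T\times Q^k$ and (e) to $T\times(Q\setminus G_k)$. With \eqref{mu}, this gives
\[
A(T\times Q)-\bar r\mu(T,Q)=(p_{kl}/q-\bar r)\,q\theta(T)\theta(Q^k)+o(mL).
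\]
For $T=G_k\setminus N(Q)$ the left side is nonpositive, while $p_{kk}/q-\bar r\ge(r_--1)/2$. For $T=G_l\cap N(Q)$ with $l\ne k$ it is nonnegative, while $p_{kl}/q-\bar r=-(r_--1)/2$. Since $q\theta(Q^k)\asymp L$,
\begin{equation}\label{nbhd}
|G_k\setminus N(Q)|=o(m),\qquad\max_{l\ge1,\ l\ne k}|G_l\cap N(Q)|=o(m).
\end{equation}
Thus another seed has all but $o(m)$ of its nodes in $N(Q)$ if it belongs to $k$, and only $o(m)$ of them otherwise. Algorithm 1 therefore accepts exactly one seed for each index to which some seed belongs. We give its output that index.

\emph{Step 3: completion.} Let $Q$ be the accepted seed of $k$. Let $S=\hat S_k$ maximize $F$ over the subsets of $N(Q)$. Then $F(S)\ge\max\{F(S^k),0\}$, so $|S|<C_1m$. By \eqref{nbhd} and \eqref{sizes}, $F(S^l)\le-|S^l|L^{3/4}$ for $l\in\cJ\setminus\{k\}$. Hence \eqref{dec2} gives
\[
F(S)\le F(S^k)1\{k\in\cJ\}-|S\setminus G_k|L^{3/4}+O(mL^{2/3}).
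\]
It follows that $|S\setminus G_k|=O(mL^{-1/12})=o(m)$.

If $k\notin\cJ$, then $F(S^k)=o(mL)$ by \eqref{inside}. So in either case $F(S)\le f_k(S^k)+o(mL)$. Now let $T^*$ maximize $f_k$. Removing a node changes $f_k$ by $O(L)$, so \eqref{nbhd} and \eqref{inside} give $F(S)\ge F(T^*\cap N(Q))\ge f_k(T^*)-o(mL)$. Therefore
\begin{equation}\label{opt}
f_k(\hat S_k\cap G_k)\ge\max_{T\subset G_k}f_k(T)-o(mL).
\end{equation}
If no seed belongs to $k$, then $F\le0$ on all subsets of $G_k$. By \eqref{inside}, \eqref{opt} then holds with $\hat S_k=\emptyset$.

\emph{Step 4: conclusion.} Put $T=\hat S_k\cap G_k$ and $T'=G_k(1+\epsilon)$. By convexity and the optimality of $T'$,
\[
g_k(T\cup T')-g_k(T)\ge g_k(T')-g_k(T\cap T')\ge(1+\epsilon)L|T'\setminus T| .
\]
So $f_k(T\cup T')-f_k(T)\ge\epsilon L|T'\setminus T|$, and \eqref{opt} gives $|T'\setminus T|=o(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
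The statement about Algorithm 1 follows from Theorem \ref{thm:upper} and (C3). For the lower bound we show that two posterior samples have little in common. This is the planting argument of \citet{ac}; see \citet{mnssz} and \citet{lprz} for related arguments about planted subgraphs.

Reveal the sets $B_k=G_k(1-\epsilon)$ to the estimator and condition on them. The remaining labels are still uniformly permuted within each class of unrevealed nodes with equal $\theta$. Let $\varpi$ be this prior on the label vector $\bc$, and put $Z_k=G_k\setminus B_k$. By the definition of $B_k$,
\begin{equation}\label{sub}
g_k(B_k\cup T)-g_k(B_k)\le(1-\epsilon)L|T|\qquad\text{for all }T\subset Z_k .
\end{equation}
Given a second label vector $\bc'$, with sets $G'_l$ and $Z'_l$, form the cells $X_{kl}=Z_k\cap Z'_l$ for $k,l\ge1$. Call a cell large if it has at least $mL^{-1/6}$ nodes. There are at most $L^{1/6}$ large cells for each $k$. Let $X(\bc,\bc')\le Km$ be the total size of the large cells.

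\emph{Step 1: the prior overlap.} We claim that, uniformly in $\bc$ and $x$,
\begin{equation}\label{prior}
\varpi\{\bc':X(\bc,\bc')=x\}\le\exp\{-xL+o(KmL)\}.
\end{equation}
The large cells and their labels can be chosen in at most $(K2^m)^{KL^{1/6}}=e^{o(KmL)}$ ways. Each choice prescribes $\bc'$ on $x$ nodes. In a class of $N\ge n/L$ unrevealed nodes, $j$ given nodes receive prescribed nonzero labels with probability at most
\[
\frac{m^j}{N(N-1)\cdots(N-j+1)}\le(em/N)^j\le(eLe^{-L})^j .
\]
If some class has fewer than $n/L$ unrevealed nodes, then (C3) forces $Km\gtrsim n$. Such classes therefore contain $O(Km/L)$ nodes in total, and we discard the constraints on them. The classes are permuted independently, so \eqref{prior} follows.

\emph{Step 2: the likelihood ratio.} Put $q_{ij}=q\theta_i\theta_j$. Let $\PP_0$ be the law of the graph with edge probabilities $r_kq_{ij}$ inside each $B_k$ and $q_{ij}$ elsewhere. Let $\LR_{\bc'}=d\PP_{\bc'}/d\PP_0$. Let $\mathcal G_\bc$ be the event that
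\[
|W(T)-r_kq\theta(T)^2|\le CmL^{2/3}\qquad\text{for all }k\ge1\text{ and }T\subset G_k .
\]
By Lemma \ref{lem:event}(d) and symmetry, $\PP_\bc(\mathcal G_\bc)\to1$ uniformly in $\bc$. We claim that
\begin{equation}\label{lr}
\EE_\bc[\LR_{\bc'}1_{\mathcal G_\bc}]\le\exp\{(1-\epsilon)LX(\bc,\bc')+o(KmL)\}.
\end{equation}
The ratio $\LR_{\bc'}$ is a product of independent factors, one for each unordered pair inside some $G'_l$ but not inside $B_l$. Such a factor is
\[
r_l^{A_{ij}}\Big(\frac{1-r_lq_{ij}}{1-q_{ij}}\Big)^{1-A_{ij}}\le\exp\{A_{ij}(\log r_l+Cq)-(r_l-1)q_{ij}\}.
\]
There are three kinds of pairs.
\begin{itemize}
\item If the pair is inside no community $G_k$, its factor has mean one under $\PP_\bc$.
\item At most $2Km^2L^{-1/6}$ pairs are inside some $G_k\cap G'_l$ whose cell is not large. Each factor has mean at most $1+Cq$, so together they contribute $e^{o(KmL)}$.
\item For a large cell, let $h=\theta(B_k\cup X_{kk})^2-\theta(B_k)^2$ if $l=k$, and $h=\theta(X_{kl})^2$ otherwise. On $\mathcal G_\bc$, the product over its pairs has logarithm at most
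\[
\{r_k\log r_l-r_l+1+O(q)\}\,qh/2+O(mL^{2/3}).
\]
In both cases $h\le\theta(B_k\cup X_{kl})^2-\theta(B_k)^2$. By \eqref{H} and \eqref{sub}, the logarithm is at most $(1-\epsilon+o(1))L|X_{kl}|+O(mL^{2/3})$.
\end{itemize}
The last error terms sum to $O(KmL^{5/6})$. Bounding the third group on $\mathcal G_\bc$ and then integrating the first two proves \eqref{lr}.

\emph{Step 3: the posterior overlap.} Let $\overline{\LR}=\sum_{\bc'}\varpi(\bc')\LR_{\bc'}$, so that the posterior is $\nu(\bc')=\varpi(\bc')\LR_{\bc'}/\overline{\LR}$. Fix $\omega\in(0,1)$ and put
\[
Y=\sum_{X(\bc,\bc')\ge\omega Km}\nu(\bc)\nu(\bc')1_{\mathcal G_\bc}.
\]
By Bayes' formula, \eqref{prior} and \eqref{lr},
\[
\EE[Y\,\overline{\LR}]=\sum_{X(\bc,\bc')\ge\omega Km}\varpi(\bc)\varpi(\bc')\EE_\bc[\LR_{\bc'}1_{\mathcal G_\bc}]\le e^{-\epsilon\omega KmL+o(KmL)}.
\]
Also $\PP(\overline{\LR}\le e^{-Km})=\EE_0[\overline{\LR}\,1\{\overline{\LR}\le e^{-Km}\}]\le e^{-Km}$. By Markov's inequality, $Y\le e^{-\epsilon\omega KmL/2}$ with probability tending to one.

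\emph{Step 4: any estimator.} Given $\mathcal S$ and $\bc$, let $T_k$ be a largest set of the form $S\cap Z_k$ with $S\in\mathcal S\cup\{\emptyset\}$ and $|S|\le m/\omega$. As $\bc$ varies, the pattern $(T_1,\dots,T_K)$ takes at most $(n2^{m/\omega})^K=e^{O(Km)}$ values.

Let $\mathcal W$ be the set of $\bc$ for which $\mathcal G_\bc$ holds and $\sum_k|T_k|\ge2\omega Km$. Two members of $\mathcal W$ with the same pattern have $T_k\subset X_{kk}$ for all $k$. For large $n$ they therefore satisfy $X(\bc,\bc')\ge2\omega Km-KmL^{-1/6}\ge\omega Km$. The Cauchy--Schwarz inequality over patterns gives $\nu(\mathcal W)^2\le e^{O(Km)}Y$, which tends to zero in probability. Hence $\PP(\bc\in\mathcal W)=\EE\nu(\mathcal W)\to0$. So the true labels satisfy $\sum_k|T_k|<2\omega Km$ with probability tending to one.

Finally, for $S\in\mathcal S\cup\{\emptyset\}$, the quantity $1-\err(S,G_k)=|S\cap G_k|/|S\cup G_k|$ is at most $\omega$ if $|S|>m/\omega$. Otherwise it is at most $(|B_k|+|T_k|)/|G_k|$. Averaging over $k$ and using (C3) gives $\mathcal L(\mathcal S)\ge\mathcal R(1-\epsilon)-C\omega$, with $C$ independent of $\omega$. Taking $\omega$ small completes the proof.
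\end{proof}

\end{document}
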